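\documentclass[final,authoryear,3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\E{{\bf E}}
\def\R{{\bf R}}
\def\F{{\cal F}}
\def\D{{\cal D}}
\def\one{{\bf 1}}
\def\dd{{\mathrm{d}}}
\def\la{\lambda}
\def\hp{\hat\psi}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Duality for the Probability of Lifetime Ruin under Stochastic Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An individual consumes at a constant rate and trades a stock whose stochastic volatility is bounded above and away from zero. We give a short proof, with no regularity theory, of the theorem of Bayraktar, Hu, and Young that her minimum probability of lifetime ruin is the Legendre transform of the value of a controller-stopper problem. We also prove that their feedback strategy is optimal provided that this probability is $C^2$ with a positive second derivative in wealth, as their argument takes it to be. The proviso cannot simply be dropped: we give an example within their assumptions in which no optimal strategy exists.
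\end{abstract}

\end{frontmatter}

\section{Introduction}

A retiree who lives on the balance of a defined contribution account bears the risk of outliving her money. An actuary who advises her will want to know how small that risk can be made, and which investment rule makes it smallest. When the volatility of the stock is random, neither question is known to have a closed-form answer, and analytic approximations are built on a dual problem. It is therefore useful to have a direct proof of the duality.

Earlier work reaches the minimum probability of ruin through differential equations: (1) \citet{young} solves the problem explicitly under constant volatility; (2) \citet{BY} allow random consumption, and use viscosity solutions, a comparison theorem, and smooth pasting to show that a one-dimensional controller-stopper problem has a smooth value function, which they then transform; (3) \citet{BHY} treat a volatility driven by two factors. Theorem 3.1 of the last paper states that the minimum probability of ruin $\psi$ is the Legendre transform of the value $\hp$ of a controller-stopper problem, and that a feedback rule built from the derivatives of $\psi$ is optimal. Its proof starts from the assertion, supported by analogy with \citet{BY}, that $\hp$ is a classical solution of a three-dimensional free-boundary problem.

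Here we prove the duality, under the assumptions of \citet{BHY}, without the free-boundary problem. We replace the individual by a pool of retirees, any fraction of which may be declared ruined at each of finitely many dates. The pool's problem is linear, so the minimax theorem gives its dual. The individual can then imitate the pool by placing short bets on the stock. For the feedback rule we assume the smoothness of $\psi$ that \citet{BHY} use to write it down, and we show by an example that their assumptions on the market do not imply it.

Several ingredients are borrowed. The pool's decisions are the randomized stopping times of \citet{BC}; closest to our use of them is \citet{BZ}, who combine divisible exercise of American options with the minimax theorem. Games like ours describe the lower hedging price of an American claim in \citet{KK}. Randomization and convexification are familiar from quantile hedging \citep{FL,BBC}, and digital options from goal-reaching problems \citep{browne}. The limit \eqref{eq:mix} is an instance of mixing in the sense of \citet{renyi}.

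We proceed as follows. Section 2 sets out the market and two elementary facts about it. Section 3 introduces the controller-stopper problem, states the theorem, and proves first the duality and then the optimality of the feedback rule. Section 4, which the proof does not use, contains the example.

The two halves of the theorem thus have different standing. The duality holds throughout the model. The feedback rule is optimal when $\psi$ is $C^2$ and $\psi_{ww}>0$, but if the volatility is correlated with the stock, its denominator can vanish on a whole interval of wealth. We do not determine which volatility functions make $\psi$ smooth.

\section{The Market and the Ruin Problem}

In this section, we recall the model and rewrite wealth as a stochastic integral.

Let $B=(B^{(1)},B^{(2)},B^{(3)})$ be a standard three-dimensional Brownian motion with respect to a filtration ${\bf F}=\{\F_t\}$ satisfying the usual conditions. Write $B^\perp=(B^{(2)},B^{(3)})$, and let ${\bf F}^B=\{\F^B_t\}$ be the augmented filtration of $B$. The volatility factors follow
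\begin{align*}
\dd Y_t&=\tfrac1\epsilon(m-Y_t)\,\dd t+\nu\sqrt{2/\epsilon}\;{\bf e}_2\cdot\dd B_t, & Y_0&=y,\\
\dd Z_t&=\delta\, g(Z_t)\,\dd t+\sqrt\delta\,h(Z_t)\;{\bf e}_3\cdot\dd B_t, & Z_0&=z,
\end{align*}
in which $g$ and $h$ are smooth with at most linear growth, and ${\bf e}_1=(1,0,0)$, ${\bf e}_2$, ${\bf e}_3$ are unit vectors with ${\bf e}_i\cdot{\bf e}_j=\rho_{ij}$. The stock has drift $\mu$ and volatility $f(Y_t,Z_t)$, with $f$ smooth and $0<\inf f\le\sup f<\infty$. The interest rate is $r\in(0,\mu)$. An individual who consumes at the rate $c>0$ and holds the amount $\pi_t$ in the stock has wealth
\begin{equation}\label{eq:W}
\dd W_t=[rW_t+(\mu-r)\pi_t-c]\,\dd t+f(Y_t,Z_t)\,\pi_t\,\dd B^{(1)}_t,\qquad W_0=w.
\end{equation}
We call $\pi$ admissible if it is ${\bf F}$-progressive and $\int_0^t\pi_s^2\,\dd s<\infty$ almost surely for each $t$. Let $\tau_0=\inf\{t:W_t\le0\}$. The time of death is exponential with rate $\la>0$ and independent of ${\bf F}$, so the minimum probability of lifetime ruin is
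\[
\psi(w,y,z)=\inf_\pi\E\,e^{-\la\tau_0}.
\]
Set $b=c/r$. Since $\psi=0$ for $w\ge b$, we work on ${\bf D}=[0,b]\times\R^2$. Discounted quantities are taken to be zero at an infinite time.

Let $\theta_t=(\mu-r)/f(Y_t,Z_t)$, which is at most $\bar\theta=(\mu-r)/\inf f$, and define
\[
\hat B_t=B^{(1)}_t+\int_0^t\theta_s\,\dd s,\qquad
H_t=\exp\Big(-\int_0^t\theta_s\,\dd B^{(1)}_s-\frac12\int_0^t\theta_s^2\,\dd s\Big).
\]
On any finite horizon, $H$ is the density process of a measure $\Q$ under which $(\hat B,B^\perp)$ is a Brownian motion. The discounted shortfall $M_t=e^{-rt}(1-W_t/b)$ satisfies
\begin{equation}\label{eq:M}
M_t=u+\int_0^t\alpha_s\,\dd\hat B_s,\qquad \tau_0=\inf\{t:M_t\ge e^{-rt}\},
\end{equation}
in which $u=1-w/b$ and $\alpha_t=-e^{-rt}f(Y_t,Z_t)\pi_t/b$. Thus, to choose a strategy is to choose a stochastic integral with respect to $\hat B$. For fixed $(y,z)$, write $v(u)=\psi(w,y,z)$, and let $v^B(u)\ge v(u)$ be the infimum over ${\bf F}^B$-progressive strategies.

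\medskip\noindent{\bf A lower bound.} With $p=3+(\la+\bar\theta^2)/r$,
\begin{equation}\label{eq:low}
v(u)\ge u^p\ge 1-p(1-u),\qquad 0\le u\le1.
\end{equation}
The power function is suggested by \citet{young}. To prove \eqref{eq:low}, note that $U=1-W/b$ satisfies $\dd U=rU\,\dd t+\tilde\alpha\,\dd\hat B$ with $\tilde\alpha_t=e^{rt}\alpha_t$. The drift of $e^{-\la t}(U_t^+)^p$ is
\[
e^{-\la t}(U^+)^{p-2}\big[(rp-\la)U^2+p\theta\tilde\alpha U+\tfrac12p(p-1)\tilde\alpha^2\big]
\ge e^{-\la t}(U^+)^p\,(rp-\la-\bar\theta^2)\ge0.
\]
Stopped at $\tau_0$, this process is a bounded submartingale, so $u^p\le\E\,e^{-\la\tau_0}$.

\medskip\noindent{\bf Bets.} Let $\Phi$ be the standard normal distribution function. Given a date $t_*$, a duration $s>0$, and an $\F^B_{t_*}$-measurable price $q\in[0,1]$, set
\begin{equation}\label{eq:bet}
A=\big\{\hat B_{t_*+s}-\hat B_{t_*}<\sqrt s\,\Phi^{-1}(q)\big\},\qquad
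\chi_t=\Q(A\,|\,\F^B_t)=\Phi\Big(\frac{\sqrt s\,\Phi^{-1}(q)-\hat B_t+\hat B_{t_*}}{\sqrt{t_*+s-t}}\Big)
\end{equation}
for $t_*\le t<t_*+s$, and $\chi_t=\one_A$ afterwards. The process $\chi$ starts at $q$ and stays in $[0,1]$. By It\^o's formula, it is a stochastic integral with respect to $\hat B$ alone. Its integrand is square integrable because $\chi$ is a bounded $\Q$-martingale.

\section{Identifying the Minimum Probability of Lifetime Ruin}

\subsection{The Controller-Stopper Problem and Its Legendre Dual}

In this section, we define the dual problem and state the theorem. For $x\ge0$, let
\[
\dd X_t=(\la-r)X_t\,\dd t-\theta_tX_t\,\dd B^{(1)}_t+\gamma_t\cdot\dd B^\perp_t,\qquad X_0=x.
\]
\citet{BHY} do not specify the class of controls, so we use that of \citet{BY}, to which they refer: $\gamma$ is progressive, $\E\int_0^t|\gamma_s|^2\dd s<\infty$ for each $t$, and $X\ge0$. With $\tau$ ranging over the stopping times, define
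\begin{align}
\hp(x,y,z)&=\inf_\tau\sup_\gamma\E\Big[\int_0^\tau e^{-\la t}cX_t\,\dd t+e^{-\la\tau}\min(bX_\tau,1)\Big],\label{eq:game}\\
\Psi(w,y,z)&=\sup_{x\ge0}\big(\hp(x,y,z)-wx\big).\label{eq:Psi}
\end{align}

\begin{theorem}\label{thm:main}
{\rm(i)} On ${\bf D}$, we have $\Psi=\psi$, and the supremum in \eqref{eq:Psi} is attained. Moreover, $\psi$ does not depend on the filtration ${\bf F}$.

{\rm(ii)} Suppose that $\psi$ is $C^2$ with $\psi_{ww}>0$ on $(0,b)\times\R^2$, and define there
\begin{equation}\label{eq:pi}
\pi^*(w,y,z)=-\frac{\mu-r}{f^2(y,z)}\,\frac{\psi_w}{\psi_{ww}}
-\rho_{12}\sqrt{\frac2\epsilon}\,\frac{\nu}{f(y,z)}\,\frac{\psi_{wy}}{\psi_{ww}}
-\rho_{13}\sqrt\delta\,\frac{h(z)}{f(y,z)}\,\frac{\psi_{wz}}{\psi_{ww}}.
\end{equation}
Let the individual hold $\pi^*(W^*_t,Y_t,Z_t)$ in the stock until her wealth $W^*$ leaves $(0,b)$, and nothing afterwards. Then \eqref{eq:W} has a weak solution, and for every solution, weak or strong, this strategy is admissible and optimal.
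\end{theorem}

We first put \eqref{eq:game} in a shorter form. The process $N_t=b\,e^{(r-\la)t}X_t$ is a non-negative martingale with $N_0=n:=bx$. Optional sampling gives $\E\int_0^\tau re^{-rt}N_t\,\dd t=n-\E[e^{-r\tau}N_\tau]$. Hence, the expectation in \eqref{eq:game} equals $n-\Gamma(\tau,N)$, in which
\[
\Gamma(\tau,N)=\E\big(e^{-r\tau}N_\tau-e^{-\la\tau}\big)^+.
\]
It follows that $\Psi(w,y,z)$ equals
\begin{equation}\label{eq:V}
V(u)=\sup_{n\ge0}\big(un-\phi(n)\big),\qquad\text{with}\quad \phi(n)=\sup_\tau\inf_{N:\,N_0=n}\Gamma(\tau,N).
\end{equation}
As an aside, $\hp$ is unchanged if one drops the constraint $X\ge0$ and takes $\tau$ bounded. Indeed, absorbing $N$ at zero does not increase $\Gamma$, and $\Gamma(\tau\wedge T,N)\ge\Gamma(\tau,N)-ne^{-rT}$ when $N\ge0$.

\subsection{Proof of the Duality}

Fix dates $t_k=k\Delta$ and a last date $T=t_K$, and define $\Q$ on the horizon $T+\Delta$. Let ${\cal A}$ be the set of $a=(a_0,\dots,a_K)$ such that $a_k\ge0$ is $\F^B_{t_k}$-measurable and $\sum_ka_k\le1$. Think of $a_k$ as the fraction of a pool that is ruined at $t_k$. By \eqref{eq:M}, the pool then ends with the discounted shortfall
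\[
C(a)=\sum_ka_ke^{-rt_k}.
\]
The lemma says that if the pool can reach this shortfall by trading, then a slightly richer individual can do as well as the pool.

\begin{lemma}\label{lem:pool}
Let $a\in{\cal A}$, and suppose that $\E^\Q[C(a)\,|\,\F^B_t]=u+\int_0^t\alpha_s\,\dd\hat B_s$ for some ${\bf F}^B$-progressive $\alpha$. Then $v^B(u-\eta)\le\E\sum_ka_ke^{-\la t_k}$ for $0<\eta\le u$.
\end{lemma}

\begin{proof}
Let $l_k=1-a_0-\dots-a_k$, with $l_{-1}=1$, and let $q_k=a_k/l_{k-1}$, with $0/0=0$. The shortfall per solvent member is
\[
R^k_t=\frac1{l_k}\,\E^\Q\Big[\sum_{j>k}a_je^{-rt_j}\,\Big|\,\F^B_t\Big],\qquad t_k\le t\le t_{k+1}.
\]
It satisfies $\dd R^k=\one_{\{l_k>0\}}(\alpha/l_k)\,\dd\hat B$, $\,0\le R^k\le e^{-rt_{k+1}}$, and $R^K=0$. With $R^{-1}_0=u$, we also have
\begin{equation}\label{eq:match}
R^{k-1}_{t_k}=q_ke^{-rt_k}+(1-q_k)R^k_{t_k}.
\end{equation}

Let $(A_k,\chi^k)$ be the bet \eqref{eq:bet} with date $t_k$, duration $s<\Delta$, and price $q_k$. Let $\sigma$ be the first $t_k$ for which $A_k$ occurs, with $\sigma=\infty$ if there is none. On the event $\{\sigma\ge t_k\}\in\F^B_{t_k}$, set
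\[
M_t=R^k_t+\big(e^{-rt_k}-R^k_{t_k}\big)\chi^k_t-\eta,\qquad t_k\le t\le t_{k+1},
\]
and keep $M$ constant after $(\sigma\wedge T)+\Delta$. By \eqref{eq:match}, the pieces join continuously. So $M$ is the discounted shortfall of an ${\bf F}^B$-progressive strategy, and $M_0=u-\eta$. We now let $s\downarrow0$.

First, ruin before $\sigma$ becomes unlikely. Suppose $\sigma>t_k$. On $[t_k+s,t_{k+1}]$, we have $M_t=R^k_t-\eta<e^{-rt}$. On $[t_k,t_k+s]$, we have
\[
M_t-e^{-rt}\le R^k_t-R^k_{t_k}+rs-\eta.
\]
If $\sigma=\infty$, then $M=-\eta$ after $T+\Delta$. Each $R^k$ is continuous and does not depend on $s$, so $\P(\tau_0<\sigma)\to0$.

Second, for every $\F^B_{T+\Delta}$-measurable $\xi\in L^1(\Q)$,
\begin{equation}\label{eq:mix}
\E^\Q[\xi\,\one_{\{\sigma>t_k\}}]\to\E^\Q[\xi\,l_k].
\end{equation}
This is trivial for $k=-1$. For the induction step, let $\xi_t=\E^\Q[\xi\,|\,\F^B_t]$. We have $\{\sigma>t_k\}\in\F^B_{t_k+s}$, and $\xi_{t_k+s}\to\xi_{t_k}$ in $L^1(\Q)$. Therefore,
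\begin{align*}
\E^\Q[\xi\,\one_{\{\sigma>t_k\}}]&=\E^\Q[\xi_{t_k}\one_{\{\sigma>t_k\}}]+o(1)
=\E^\Q[\xi_{t_k}(1-q_k)\one_{\{\sigma>t_{k-1}\}}]+o(1)\\
&\to\E^\Q[\xi_{t_k}(1-q_k)\,l_{k-1}]=\E^\Q[\xi\,l_k].
\end{align*}
Taking $\xi=\dd\P/\dd\Q$ gives $\P(\sigma=t_k)\to\E\,a_k$. Hence,
\[
v^B(u-\eta)\le\E\,e^{-\la\sigma}+\P(\tau_0<\sigma)\to\E\sum_ka_ke^{-\la t_k}.\qedhere
\]
\end{proof}

We use two classical results. The first is the minimax theorem \citep{fan}: if ${\cal A}$ is compact and convex, ${\cal N}$ is convex, and $L(a,N)$ is affine in each variable and continuous in $a$, then $\min_a\sup_NL=\sup_N\min_aL$. The second is martingale representation \citep[Lemma 1.6.7]{KS}: every $(\Q,{\bf F}^B)$-martingale is a constant plus a stochastic integral with respect to $(\hat B,B^\perp)$.

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(i)}]
Let ${\cal N}$ be the vector space of $\P$-martingales
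\[
N_t=H_t\Big(n+\int_0^t\zeta_s\cdot\dd B^\perp_s\Big),\qquad n\in\R,\quad\zeta\text{ bounded and ${\bf F}^B$-progressive}.
\]
For $n\ge0$, let $\bar N$ be $N$ absorbed at zero. It corresponds to the admissible control that equals $e^{(\la-r)t}H_t\zeta_t/b$ until absorption and zero afterwards. Thus, the convex function
\begin{equation}\label{eq:V0}
V_0(u)=\sup_{N\in{\cal N},\ n\ge0}\Big(un-\sup_\tau\Gamma(\tau,\bar N)\Big)
\end{equation}
satisfies $0\le V_0\le V$.

\smallskip\noindent{\it Step 1: $V\le v$.} For any $\pi$ and $\gamma$, It\^o's formula shows that $e^{-\la t}X_tW_t+\int_0^te^{-\la s}cX_s\,\dd s$ is a local martingale. It is non-negative up to $\tau_0$, so $\E\int_0^{\tau_0}e^{-\la t}cX_t\,\dd t\le wx$. Choosing $\tau=\tau_0$ in \eqref{eq:game} gives $\hp(x,y,z)\le wx+\E\,e^{-\la\tau_0}$, as required.

\smallskip\noindent{\it Step 2: $v^B(u')\le V_0(u'')$ for $0\le u'<u''\le1$.} Fix $u\in(u',u'')$, and choose the dates so that $r\Delta+e^{-rT}\le u''-u$. The set ${\cal A}$ is convex and weakly compact in $L^2$. Apply the minimax theorem on ${\cal A}\times{\cal N}$ to
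\[
L(a,N)=un+\E\sum_ka_k\big(e^{-\la t_k}-e^{-rt_k}N_{t_k}\big).
\]
The common value $L^*$ is finite, because $L\equiv u$ at $a=(u,0,\dots,0)$ and $L\ge0$ at $N=0$. We show that $v^B(u')\le L^*\le V_0(u'')$.

Let $a$ attain $\min_a\sup_NL$. A linear function that is bounded above on a vector space vanishes. Therefore, $L^*=\E\sum_ka_ke^{-\la t_k}$ and
\[
un=\E\big[C(a)N_T\big]=\E^\Q\Big[C(a)\Big(n+\int_0^T\zeta_s\cdot\dd B^\perp_s\Big)\Big]\qquad\text{for all $n$ and $\zeta$}.
\]
So the martingale representation of $C(a)$ under $\Q$ has constant term $u$ and no $B^\perp$-term. Lemma \ref{lem:pool} gives $v^B(u')\le L^*$.

Next, fix $N\in{\cal N}$. If $n<0$, then $L(0,N)<0\le V_0(u'')$. If $n\ge0$, take any stopping time $\tau$ and set
\[
J_k=\big\{t_k-\Delta<\tau\le t_k,\ e^{-r\tau}\bar N_\tau>e^{-\la\tau}\big\},\qquad a_k=\P(J_k\,|\,\F^B_\infty).
\]
The $J_k$ are disjoint, and the increments of $B$ after $t_k$ are independent of $\F_{t_k}$, so $a\in{\cal A}$. On $J_k$, we have $N_\tau=\bar N_\tau$. Optional sampling and the bound $\E[\bar N_\tau\one_{\{\tau<\infty\}}]\le n$ give
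\[
un-L(a,N)=\sum_k\E\big[\one_{J_k}\big(e^{-rt_k}\bar N_\tau-e^{-\la t_k}\big)\big]\ge\Gamma(\tau,\bar N)-(r\Delta+e^{-rT})\,n.
\]
Hence, $\min_aL(a,N)\le u''n-\sup_\tau\Gamma(\tau,\bar N)\le V_0(u'')$, and so $L^*\le V_0(u'')$.

\smallskip\noindent{\it Step 3: Conclusion.} We have $0\le V_0\le V\le v\le v^B\le1$ on $[0,1]$. Since $V_0$ is convex, it is continuous on $(0,1)$, and Step 2 shows that the four functions agree there. They agree at $0$ because $v^B(0)=0$. They agree at $1$ because $V_0(1)\ge\sup_{u'<1}v(u')=1$, by Step 2 and \eqref{eq:low}. Thus $\Psi=\psi$, and since $v=v^B$, the filtration plays no role.

Finally, scaling $N$ shows that $\phi$ is $1$-Lipschitz, and $\tau=0$ shows that $\phi(n)\ge n-1$. For $u<1$, the supremum in \eqref{eq:V} is therefore attained at some $n$. From $1=V(1)\ge V(u)+(1-u)n$ and \eqref{eq:low}, we get $n\le p$. Any limit point of these maximizers as $u\uparrow1$ is a maximizer for $u=1$.
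\end{proof}

The proof also shows that the transform can be inverted and that the game has a value.

\begin{corollary}
We have $\hp(x,y,z)=\min_{0\le w\le b}\big(\psi(w,y,z)+wx\big)$, and the infimum and supremum in \eqref{eq:game} may be interchanged.
\end{corollary}

\begin{proof}
The function $\bar\phi(n)=\inf_{N:\,N_0=n}\sup_\tau\Gamma(\tau,N)$ is convex with $0\le\bar\phi(n)\le n$, so its slopes lie in $[0,1]$. On $[0,1]$, its conjugate lies between $V_0$ and $V$, and hence equals $v$. Thus, $\bar\phi(n)=\max_{0\le u\le1}(un-v(u))\le\phi(n)\le\bar\phi(n)$.
\end{proof}

\subsection{The Optimal Investment Strategy}

In this section, we prove the second half of the theorem. Let ${\cal L}$ be the generator of $(Y,Z)$. For $\beta\in\R$, define
\[
\D^\beta G=-\la G+(rw-c)G_w+{\cal L}G
+\beta\Big[(\mu-r)G_w+\rho_{12}\sqrt{2/\epsilon}\,\nu fG_{wy}+\rho_{13}\sqrt\delta\,hfG_{wz}\Big]+\tfrac12\beta^2f^2G_{ww}.
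\]
We need only the elementary half of dynamic programming, in the following form.

\begin{lemma}\label{lem:comp}
Let $O\subset(0,b)\times\R^2$ be open, and let $G$ be $C^2$ near $\bar O$ and bounded on $\bar O$. Suppose that $G\le\psi$ on $\partial O$ and that $\D^\beta G\ge0$ on $O$ for every $\beta$. Then $G\le\psi$ on $O$. If $\D^\beta G>0$ on $O$ for every $\beta$, then each ${\bf F}^B$-progressive strategy started in $O$ has a probability of ruin strictly greater than $G$.
\end{lemma}

\begin{proof}
Since $v=v^B$, we may take $\pi$ to be a functional of the path of $B$. Let $\sigma\le\tau_0$ be the exit time of $\Xi=(W,Y,Z)$ from $O$. By It\^o's formula and localization,
\[
G(\Xi_0)+\E\int_0^\sigma e^{-\la t}\,\D^{\pi_t}G(\Xi_t)\,\dd t=\E\big[e^{-\la\sigma}G(\Xi_\sigma)\big].
\]
On $\{\sigma<\infty\}$, condition on the path up to $\sigma$. The rest of $\pi$ is then an admissible strategy for the Brownian motion $B_{\sigma+\cdot}-B_\sigma$. (Stochastic integrals are unchanged under this conditioning; see \citealp[Lemma 4.1]{CTT}.) Therefore, $\E[e^{-\la(\tau_0-\sigma)}\,|\,\F^B_\sigma]\ge\psi(\Xi_\sigma)\ge G(\Xi_\sigma)$, and the right-hand side above is at most $\E\,e^{-\la\tau_0}$. Both claims follow, because $\sigma>0$.
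\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(ii)}]
The quadratic $\beta\mapsto\D^\beta\psi$ is minimized at $\pi^*$. We claim that $\D^{\pi^*}\psi\le0$. Suppose instead that the minimum is positive at a point $\xi_0$. On the ball $|\xi-\xi_0|<\eta$, let
\[
G(\xi)=\psi(\xi)+\eta\big(\eta^2-|\xi-\xi_0|^2\big).
\]
Since $\psi_{ww}(\xi_0)>0$, continuity gives $\min_\beta\D^\beta G>0$ on the ball when $\eta$ is small. As $G=\psi$ on its boundary, Lemma \ref{lem:comp} yields $G(\xi_0)\le\psi(\xi_0)$, which is false.

Because $\pi^*$ is continuous, the system for $(W^*,Y,Z)$ has a weak solution up to the time $\sigma$ at which it leaves every compact subset of $(0,b)\times\R^2$ \citep[Theorem IV.2.3]{IW}. Before $\sigma$, the process $M$ is a bounded local $\Q$-martingale on each finite horizon. So, on $\{\sigma<\infty\}$, it has a limit and finite quadratic variation at $\sigma$. Hence, the strategy is admissible, and $W^*_\sigma\in\{0,b\}$ because the factors do not explode.

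For any solution, the claim shows that $e^{-\la t}\psi(W^*_t,Y_t,Z_t)$ is a non-negative local supermartingale on $[0,\sigma)$. On $\{\tau_0<\infty\}$, we have $\sigma=\tau_0$, and this process tends to $e^{-\la\tau_0}$ by \eqref{eq:low}. Fatou's lemma gives $\E\,e^{-\la\tau_0}\le\psi(w,y,z)$.
\end{proof}

\section{A Market with No Optimal Strategy}

In this section, we show that the hypothesis in Theorem \ref{thm:main}(ii) does not follow from the assumptions of Section 2, which are those of \citet{BHY}. We use the following parameters:
\begin{itemize}
\item $r=\la=c=1$ and $\mu=2$, so that $b=1$;
\item $\rho_{12}=\rho_{23}=0$ and $\rho_{13}=\rho$, for any given $\rho\in(0,1]$;
\item any $\epsilon,\delta>0$, with $g=0$ and $h=1/\sqrt\delta$, so that $Z$ is a standard Brownian motion;
\item ${\bf F}={\bf F}^B$ and $f(y,z)=1/\theta(z)$, for a function $\theta$ chosen below.
\end{itemize}
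Then $\psi$ does not depend on $y$, which we suppress. With $\alpha=f\beta$,
\[
\D^\beta G=-G+(w-1)G_w+\tfrac12G_{zz}+\alpha\,(\theta G_w+\rho G_{wz})+\tfrac12\alpha^2G_{ww}.
\]

\begin{proposition}\label{prop:ex}
There are a smooth $\theta$ with $0<\inf\theta\le\sup\theta<\infty$, a point $z^*$, and a level $w_1>0$ such that $\psi(\cdot,z^*)$ is affine on $[0,w_1]$, and no strategy is optimal at $(w,z^*)$ for $0<w<w_1$.
\end{proposition}

Given $\Lambda\ge1$, let $p=4+\Lambda^2$ and $z_2=1+2\ln p$. Choose a smooth $\theta\le\Lambda$ with $\inf\theta>0$ such that
\[
\theta=\Lambda\ \text{ on }(-\infty,0],\qquad\theta\le1\ \text{ on }[1,\infty),\qquad\int_0^{z_2}\theta(z)\,\dd z\le\rho\ln2.
\]
Define $k(w,z)=(1-\psi(w,z))/w$. By \eqref{eq:low}, $k\le p$. By Theorem \ref{thm:main}(i), $\psi$ is convex in $w$, so $k$ is non-increasing in $w$. The proof rests on three observations about $k$.

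\subsection*{Observation 1}

{\it If $\Lambda$ is large enough, then $k(w,0)\ge10$ for $0<w\le1/20$.}

Take the bet \eqref{eq:bet} with date $0$, duration $s=1/20$, and price $(1-s)e^s<1$. The strategy with $M=e^{-s}\chi$ starts from the wealth $1/20$ and is ruined only on $A$. Now $\hat B_s\ge B^{(1)}_s+\Lambda\int_0^s\one_{\{Z_t\le0\}}\dd t$, and the integral is almost surely positive when $Z_0=0$. Thus $\P(A)\le1/2$ for large $\Lambda$, whatever the values of $\theta$ on $(0,\infty)$, and then $\psi(1/20,0)\le1/2$. We fix such a $\Lambda$.

\subsection*{Observation 2}

{\it We have $k(w,z_2)\le4$ for $0<w\le1$.}

Let $\kappa(z)=1+p\,e^{-(z-1)/2}$ and $S=1-\kappa(z)w$. Consider $G=S^2$ on $O=\{z>1,\ 0<w<1/\kappa(z)\}$. With $\vartheta=\theta+\rho\kappa'/\kappa$, a direct computation gives
\[
\min_\beta\D^\beta G=(1-\vartheta^2)S^2+\big[2(\kappa-1)-\kappa''w+2\rho\vartheta\kappa'w\big]S+(1-\rho^2)(\kappa'w)^2.
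\]
This is non-negative on $O$, because $\kappa'=-(\kappa-1)/2$, $\kappa''=(\kappa-1)/4$, and $|\vartheta|\le1$ there. On $\partial O$, we have $G=1$ at $w=0$, $G=0$ at $w=1/\kappa$, and $G\le1-pw\le\psi$ at $z=1$. Lemma \ref{lem:comp} gives $G\le\psi$ on $O$. Since $\kappa(z_2)=2$, we get $\psi(w,z_2)\ge((1-2w)^+)^2\ge1-4w$.

\subsection*{Observation 3}

{\it For each $w$, the function $k(w,\cdot)$ is upper semicontinuous.}

Since $v=V_0$, it suffices to show that each term of the supremum in \eqref{eq:V0} is continuous in $z$. Write $\bar N^z=H^zI$, in which the absorbed integral $I\ge0$ does not depend on $z$. As $z'\to z$, we have $\bar N^{z'}_T\to\bar N^z_T$ in probability. The convergence also holds in $L^1$, because these variables are non-negative with the same mean $n$. Continuity follows from the bound, valid for all $\tau$ and $T$,
\[
\big|\Gamma(\tau,\bar N^{z'})-\Gamma(\tau,\bar N^z)\big|\le\E\big|\bar N^{z'}_T-\bar N^z_T\big|+2ne^{-rT}.
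\]

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $\Theta(z)=\exp\big(-\rho^{-1}\int_0^z\theta\big)$. Then $\theta\Theta+\rho\Theta'=0$, $\Theta(0)=1$, and $\Theta\ge1/2$ on $(-\infty,z_2]$. Choose $z_1<0$ with $\Theta(z_1)\ge p$, and then $w_1\in(0,1/20]$ with $p\,w_1|\Theta''|\le1$ on $[z_1,z_2]$. By Observation 3,
\[
k^*=\max_{z_1\le z\le z_2}\frac{k(w_1,z)}{\Theta(z)}\le2p
\]
is attained at some $z^*$. Observation 1 gives $k^*\ge10$. For every $w$, the ratio $k/\Theta$ is at most $1$ at $z_1$, and at most $8$ at $z_2$ by Observation 2. Hence, $z_1<z^*<z_2$.

The same bounds show that $G(w,z)=1-k^*\Theta(z)w$ is at most $\psi$ on the boundary of $O=(0,w_1)\times(z_1,z_2)$. Both $G_{ww}$ and $\theta G_w+\rho G_{wz}$ vanish, so on $O$, for every $\beta$,
\[
\D^\beta G=k^*\Theta-1-\tfrac12k^*\Theta''w\ge5-1-1>0.
\]
By Lemma \ref{lem:comp}, every strategy started in $O$ has a probability of ruin strictly greater than $G$. On the other hand, the convex function $\psi(\cdot,z^*)$ agrees with the affine function $G(\cdot,z^*)$ at $0$ and at $w_1$, so it is at most $G(\cdot,z^*)$ in between. Therefore, $\psi(\cdot,z^*)=G(\cdot,z^*)$ on $[0,w_1]$, and the infimum that defines $\psi(w,z^*)$ is not attained for $0<w<w_1$.
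\end{proof}

At the volatility level $z^*$, a poor individual's demand for hedging exactly cancels the reward for holding the stock. She would like to bet at once between ruin and the wealth $w_1$. She can approximate this bet as closely as she wishes, which is why the duality still holds, but no strategy carries it out.

\end{document}
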